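# The Price of Static Radio Slicing in Edge Computing with Dynamic Network Slice Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dividing radio resources among network slices anew for every workload requires fast coordination, which a fixed division avoids. We consider the edge computing model of Jošilo and Dán, and we ask by what factor the total completion time grows if the division is fixed in advance while tasks are still assigned to slices dynamically. Suppose there are $A$ access points and $M$ computing pools, where a pool is the part of an edge cloud owned by one slice. Suppose also that the instruction count of each task varies across slices by a factor of at most $H\le M$. We show that, in the worst case over infrastructures and workloads, the best fixed division loses a factor

$$\Theta\Big(\min\Big\{\sqrt{HM},\ \min_{t\ge 2}\big[Ht+\log_t(tM/H)\,\log_t(tA)\big]\Big\}\Big).$$

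For $H=1$ this is $\Theta(\log M/\log\log M)$ with one access point, and $\Theta((\log M/\log\log M)^2)$ with $M$ access points. In contrast, equal slicing and cloud proportional slicing can lose a factor $M$. A division that attains the bound for all such workloads at once can be sampled in polynomial time, with success probability at least $0.98$. We also determine the loss, up to constant factors, for one edge cloud with identical slices.

## I. Introduction

Network slicing lets an operator run several logical networks on one infrastructure. In an edge computing system each slice owns computing resources in the edge clouds, and it receives a share of the radio resources of each access point. An offloaded task needs both kinds of resources from the same slice.

The operator can respond to a change of workload in two ways. It can change the slices that serve the tasks, and it can change the radio shares of the slices. Jošilo and Dán [1] optimized both in the *Joint Slice Selection and Edge Resource Management* (JSS-ERM) problem. In their simulations, workload dependent shares outperformed two static policies: equal shares, and shares proportional to computing resources.

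Static shares are nevertheless attractive, as they isolate the slices and need no signaling. The comparison in [1] does not tell whether the observed loss is inherent in static shares or is due to the two policies chosen. The only general worst-case guarantee we know of is the immediate one, that equal slicing loses at most a factor equal to the number of slices. It is thus open how far dynamic slice selection can substitute for dynamic radio allocation.

We answer this question up to constant factors, and make three contributions. First, we define the price of static slicing, and we show that both static policies of [1] can be far from the best one, even when the slices are identical. Second, we construct a static policy that loses a factor $O(H+\log(2M)\log(2A))$ on every infrastructure with $A$ access points and $M$ computing pools. Here $H$ bounds the factor by which a task's instruction count varies across slices, and the number, sizes and locations of the tasks are arbitrary. Third, we prove that for all $A$, $M$ and $1\le H\le M$, the better of a tuned version of this policy and a simple truncated policy has the optimal worst-case guarantee up to a constant factor.

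Section II describes the model, and Section III states the problem and the main results. Sections IV and V prove the upper and the lower bounds. Section VI reviews related work and Section VII concludes.

## II. System Model

We use the model of [1], and we separate what is known in advance from what is not.

### A. Communication and Computing Resources

An *infrastructure* consists of access points (APs) $1,\dots,A$, a set of edge clouds (ECs), $S$ slices, and the computing capability $F_c^s\ge0$ of each EC $c$ in each slice $s$. We call a pair $p=(c,s)$ with $F_c^s>0$ a *pool*, and we call $F_p=F_c^s$ its *speed*. We number the pools $1,\dots,M$ so that $F_1\ge\dots\ge F_M$. Every slice has a pool, so $S\le M$. The *uniform* infrastructure has one EC and $M$ slices of speed $1$.

A *workload* is a finite nonempty set of wireless devices (WDs), each with one atomic task. WD $i$ has input size $D_i$, physical rate $R_{i,a}$ at AP $a$, and local execution time $T_i$. Its task takes $L_i/h_{i,s}$ instructions in slice $s$. All these parameters are positive. The workload is *$H$-bounded* if

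$$h_{i,s}\le H\,h_{i,s'}\quad\text{for all } i,s,s'.$$

A decision vector $\mathbf d$ either keeps a task local or assigns it to an AP $a$ and a pool $(c,s)$. Slice $s$ has the share $b_a^s\ge0$ of AP $a$, where $\sum_s b_a^s\le1$. Each slice divides each of its resources among the WDs that use it. An offloader that gets the fraction $w$ of its slice's radio share and the fraction $w'$ of its pool has completion time

$$\frac{D_i}{b_a^s\,w\,R_{i,a}}+\frac{L_i}{h_{i,s}\,w'\,F_c^s}.$$

### B. Cost Model

The system cost is the sum of the completion times. We repeatedly use the Cauchy–Schwarz inequality in the form

$$\frac{(\sum_j x_j)^2}{\sum_j y_j}\le\sum_j\frac{x_j^2}{y_j}\qquad(x_j,y_j\ge0),\tag{1}$$

where $0/0=0$ and $x/0=\infty$ for $x>0$.

Define the radio weights $u_{i,a}=\sqrt{D_i/R_{i,a}}$ and the computing weights $v_{i,s}=\sqrt{L_i/h_{i,s}}$. By (1), it is optimal for a slice to divide each resource in proportion to these weights, as in [1, Proposition 1]. Let $U_{a,s}$ be the total radio weight at AP $a$ in slice $s$, and let $V_p$ be the total computing weight in pool $p$. The system cost is then

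$$C(\mathbf d,\mathbf b)=\sum_{a,s}\frac{U_{a,s}^2}{b_a^s}+\sum_p\frac{V_p^2}{F_p}+\sum_{i\text{ local}}T_i.\tag{2}$$

We call the first two terms the *radio cost* and the *computing cost*. If $\mathbf b$ may depend on $\mathbf d$, then by (1) the least radio cost is $\sum_aU_a^2$, where $U_a=\sum_sU_{a,s}$.

## III. Problem Formulation

For a given workload let

$$\mathrm{OPT}_{\mathbf b}=\min_{\mathbf d}C(\mathbf d,\mathbf b),\qquad \mathrm{OPT}=\min_{\mathbf d,\mathbf b}C(\mathbf d,\mathbf b).$$

The JSS-ERM problem also requires that no offloader $i$ takes longer than $T_i$. Both minima satisfy this automatically, since a violating WD could be made local without changing anybody else's resources. Hence $\mathrm{OPT}$ is the JSS-ERM optimum.

A *static policy* is a vector $\mathbf b$ chosen with knowledge of the infrastructure and of $H$ only. Its *price* is

$$\rho(\mathbf b)=\sup\{\mathrm{OPT}_{\mathbf b}/\mathrm{OPT}:\ \text{the workload is $H$-bounded}\}.$$

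The *price of static slicing* $\rho^*(A,M,H)$ is the supremum of $\inf_{\mathbf b}\rho(\mathbf b)$ over all infrastructures with $A$ APs and $M$ pools.

**Theorem 1.** *Let $A,M\ge1$ and $1\le H\le M$, and let*

$$\Phi=\min\Big\{\sqrt{HM},\ \min_{t\ge2}\big[Ht+\log_t(tM/H)\,\log_t(tA)\big]\Big\}.$$

*Then $\Phi/300\le\rho^*(A,M,H)\le400\,\Phi$. The lower bound holds already for infrastructures with one EC.*

For the uniform infrastructure the product of the logarithms becomes a sum.

**Theorem 2.** *Let $A,M\ge1$ and $1\le H\le M$, and let*

$$\Psi=\min\Big\{\sqrt{HM},\ \min_{t\ge2}\big[Ht+\log_t(AM)\big]\Big\}.$$

*On the uniform infrastructure, $\Psi/100\le\inf_{\mathbf b}\rho(\mathbf b)\le200\,\Psi$.*

We prove the upper bounds in Section IV-C and the lower bounds in Section V-B. The following table evaluates Theorem 1 in four regimes.

| Regime | $\rho^*(A,M,H)$ |
|---|---|
| $H=1$, $A=1$ | $\Theta(\log M/\log\log M)$ |
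| $H=1$, $A=M$ | $\Theta((\log M/\log\log M)^2)$ |
| $\log_2(2M)\log_2(2A)\le H\le M$ | $\Theta(H)$ |
| $A\ge2^M$, $H\le M$ | $\Theta(\sqrt{HM})$ |

For $H>M$ we have $M/2\le\rho^*\le M$. The lower bound is Lemma 3 below with $H=M$. The upper bound is given by equal slicing, because $\sum_sS\,U_{a,s}^2\le S\,U_a^2$.

## IV. Static Inter-Slice Radio Resource Allocation

In every upper bound we start from a decision vector that attains $\mathrm{OPT}$. For an offloader $i$ we write $a_i$, $p_i$, $u_i$ and $v_i$ for its AP, pool, radio weight and computing weight in this vector. The quantities $U_a$ and $V_p$ also refer to this vector. We keep the local WDs local, we keep the APs, and we change only the pools. In any slice the computing weight of WD $i$ is at most $\sqrt H\,v_i$.

### A. Two Simple Policies

We first show that identical slices should not get identical shares.

**Proposition 1.** *On the uniform infrastructure, equal slicing and cloud proportional slicing have price $M$. If moreover $A=1$, the policy*

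$$b^s_1=\frac1{(2s-1)Z},\qquad Z=\sum_{s=1}^M\frac1{2s-1}\le1+\tfrac12\ln M,$$

*has price at most $\max\{H,Z\}$.*

*Proof.* Both policies of [1] set $b_a^s=1/M$, so their price is at most $M$. A single WD with $L_i\to0$ and a large $T_i$ shows that it equals $M$.

For the second claim, permute the slices in the optimal vector so that $U_{1,1}\ge\dots\ge U_{1,M}$. The computing cost grows by a factor of at most $H$. The radio cost is

$$Z\sum_s(2s-1)U_{1,s}^2\le Z\Big(\sum_sU_{1,s}^2+2\sum_{s'<s}U_{1,s'}U_{1,s}\Big)=ZU_1^2.\qquad\blacksquare$$

This argument fails when speeds differ, or when several APs need different permutations. For the general case we describe policies by *slots*. A slot $\sigma$ belongs to an AP, points to a pool $p(\sigma)$, and has a width $\omega_\sigma>0$. The slots of each AP have the same total width $Z$. We set $b_a^s$ to $1/Z$ times the total width of the slots of AP $a$ that point to pools of slice $s$.

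Placing a WD in a slot of its AP determines its decision. If $U_\sigma$ is the radio weight placed in slot $\sigma$, then (1) gives

$$\text{radio cost}\le Z\sum_\sigma U_\sigma^2/\omega_\sigma.\tag{3}$$

**Proposition 2.** *If $1\le H\le M$, every infrastructure has a static policy of price at most $2\sqrt{HM}$.*

*Proof.* Let $\kappa=\lceil\sqrt{M/H}\,\rceil$ and $Z=\lceil M/\kappa\rceil$. Give every AP one slot of width $1$ for each of the pools $1,\dots,Z$. Move the WDs of pool $p$ to pool $\lceil p/\kappa\rceil$, which is at least as fast. By (3) the radio cost is at most $Z\sum_aU_a^2$. Each pool receives the WDs of at most $\kappa$ pools, so the computing cost grows by a factor of at most $H\kappa$. Both $Z$ and $H\kappa$ are at most $2\sqrt{HM}$. ∎

### B. The Layered Policy

The layered policy reserves radio resources for each relevant combination of two scales. One is the position of a pool in the speed order. The other is the number of pools over which an AP spreads its WDs.

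Fix an integer $t\ge2$ and set

$$Q=\lceil H\rceil,\qquad J=\lfloor\log_t(M/Q)\rfloor,\qquad\Delta=4(1+\lceil\log_tA\rceil).$$

For $l=1,\dots,J$, the *block* $B_l=\{p:Qt^{l-1}<p\le Qt^l\}$ has $n_l=Qt^{l-1}(t-1)$ pools. Every AP gets one *head slot* of width $1$ for each of the pools $1,\dots,Q$. For every block $B_l$ it also gets the following groups of slots, which we call *bundles*.

- A *base bundle* has $\Delta$ slots, each of width $1$.
- For each integer $j\ge1$ with $n_l/(At)<\Delta t^j\le n_l$, a *middle bundle* has $\Delta t^j$ slots, each of width $1/(\Delta t^j)$.
- A *full bundle* has one slot of width $1/n_l$ for each pool of $B_l$.

The slots of the base and middle bundles point to independent, uniformly random pools of $B_l$. We call these two kinds of bundles *random*, and we write $m_x$ for the number of slots of bundle $x$.

An AP has at most $2+\log_tA$ middle bundles per block. Therefore

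$$Z\le Q+J(\Delta+3+\log_tA)\le2H+11\log_t(M/H)\,\log_t(tA).\tag{4}$$

Each AP has $O(M+\Delta J)$ slots, so the policy can be sampled in time polynomial in $A$ and $M$.

A set $P\subseteq B_l$ *captures* a random bundle if at least half of the slots of the bundle point into $P$. Block $B_l$ is *dispersed* if, for every $P\subseteq B_l$ with $|P|\le n_l/(16t)$, the captured bundles of all APs together have at most $16|P|$ slots.

**Lemma 1.** *With probability at least $0.98$, all blocks are dispersed.*

*Proof.* Fix a block of $n$ pools and a set $P$ of $k\ge1$ of them, with $\epsilon=k/n\le1/(16t)$. Bundle $x$ is captured with probability at most $2^{m_x}\epsilon^{m_x/2}$, independently of the other bundles. Let $Y$ be the total number of slots of the captured bundles. Then

$$\mathbb E\big[\epsilon^{-Y/4}\big]\le\prod_x\big(1+(16\epsilon)^{m_x/4}\big)\le\exp\Big(\sum_xt^{-m_x/4}\Big).$$

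In this block each AP has at most one random bundle of each size $\Delta t^j$, $j\ge0$. Since $t^{-\Delta/4}\le1/(At)$, the last sum is at most $A\sum_{i\ge1}(At)^{-i}\le1$. Markov's inequality gives $\Pr[Y>16k]\le e\,\epsilon^{4k}$.

There are at most $(e/\epsilon)^k$ sets of size $k$. We have $\epsilon\le1/32$. We also have $\epsilon^k\le1/n$, because $(k/n)^k$ decreases for $1\le k\le n/e$. So the block fails to be dispersed with probability at most

$$\sum_ke\,\epsilon^k(e\epsilon^2)^k\le\frac en\sum_{k\ge1}\Big(\frac e{1024}\Big)^k<\frac{0.01}n.$$

Since $n_l\ge2^{l-1}$, a union bound over the blocks completes the proof. ∎

Spreading every bundle evenly over its slots is not enough, because the workload can activate exactly those bundles that share one pool. The next lemma shows that it suffices to let each bundle avoid half of its slots. Norms are Euclidean.

**Lemma 2.** *Consider a dispersed block of $n$ pools, and a number $w_x\ge0$ for each of its random bundles $x$. There are probability distributions $\pi_x$ on the slots of the bundles, with $\pi_x(\sigma)\le2/m_x$, such that the loads $y_p=\sum_xw_x\sum_{\sigma\in x:\,p(\sigma)=p}\pi_x(\sigma)$ satisfy*

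$$\|y\|\le4\sqrt{t/n}\,\sum_xw_x+4\Big(\sum_x\frac{w_x^2}{m_x}\Big)^{1/2}.$$

*Proof.* The admissible distributions form a compact convex set. Choose those that minimize $\|y\|$, and assume $y\ne0$.

Let $\mu_x$ be the $\lceil m_x/2\rceil$-th smallest of the values $y_{p(\sigma)}$, $\sigma\in x$. It is admissible to spread each bundle uniformly over its $\lceil m_x/2\rceil$ slots of smallest value. Let $y'$ be the resulting load vector. The minimality of $y$ gives $\langle y,y'-y\rangle\ge0$, and hence

$$\|y\|^2\le\langle y,y'\rangle\le\sum_xw_x\mu_x.\tag{5}$$

Let $\eta=4\sqrt{t/n}\,\|y\|$. For $z\ge\eta$, the set $P_z=\{p:y_p>z\}$ has at most $\|y\|^2/\eta^2=n/(16t)$ pools. It captures every bundle with $\mu_x>z$. As the block is dispersed,

$$\sum_{x:\,\mu_x>z}m_x\le16|P_z|.$$

We multiply by $2(z-\eta)$ and integrate over $z\ge\eta$ to obtain

$$\sum_xm_x(\mu_x-\eta)_+^2\le16\sum_p(y_p-\eta)_+^2\le16\|y\|^2.$$

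Now (5), the bound $\mu_x\le\eta+(\mu_x-\eta)_+$ and the Cauchy–Schwarz inequality give

$$\|y\|^2\le\eta\sum_xw_x+4\|y\|\Big(\sum_xw_x^2/m_x\Big)^{1/2}.$$

Dividing by $\|y\|$ proves the lemma. ∎

### C. Slice Selection under the Layered Policy

**Theorem 3.** *Let $1\le H\le M$. On any infrastructure, if all blocks are dispersed, the layered policy satisfies*

$$\rho(\mathbf b)\le\max\{3Z,\,100Ht^2\}\le100Ht^2+33\log_t(M/H)\,\log_t(tA).$$

*Proof.* We construct a random decision vector and bound its expected cost.

*Step 1: relating the two scales.* At each AP, order the offloaders by nonincreasing $u_i$, and let $r_i$ be the rank of WD $i$. Then $r_iu_i\le U_{a_i}$. Define

$$p_i'=\min\{p_i,\ A(r_i-1)+a_i\}\le Ar_i,\qquad V_p'=\sum_{i:\,p_i'=p}v_i.$$

Call WD $i$ *moved* if $p_i'<p_i$. The map $i\mapsto A(r_i-1)+a_i$ is injective, so each pool receives at most one moved WD. No WD moves to a slower pool. Let $V_p^0$ be the weight of the unmoved WDs in pool $p$. Then

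$$\sum_p\frac{(V_p')^2}{F_p}\le2\sum_p\frac{(V_p^0)^2}{F_p}+2\sum_{i\text{ moved}}\frac{v_i^2}{F_{p_i}}\le2\sum_p\frac{V_p^2}{F_p}.\tag{6}$$

*Step 2: choosing bundles.* Partition the pools into $K_0=\{p:p<Qt\}$ and $K_l=\{p:Qt^l\le p<Qt^{l+1}\}$ for $l=1,\dots,J$. For $l\ge1$ we have $|K_l|\le tn_l$, and every pool of $B_l$ is at least as fast as every pool of $K_l$. WD $i$ has *level* $l$ if $p_i'\in K_l$.

A WD of level $0$ goes to the head slot for pool $\lceil p_i'/t\rceil$. A WD of level $l\ge1$ goes to one of the bundles of its AP for block $B_l$, by the first rule that applies.

- If $r_i\ge n_l$, it goes to the full bundle.
- If $r_i<\Delta t$, it goes to the base bundle.
- Otherwise it goes to the middle bundle with $\Delta t^j\le r_i<\Delta t^{j+1}$.

This middle bundle exists. Indeed, $Ar_i\ge p_i'\ge Qt^l\ge n_l$, and so $n_l/(At)\le r_i/t<\Delta t^j\le r_i<n_l$. The rules ensure two properties.

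(P1) A random bundle $x$ receives at most $tm_x$ WDs, since their ranks are distinct and below $tm_x$.

(P2) A WD $i$ in a middle or full bundle $x$ has $r_i\ge m_x$, and hence $m_xu_i\le U_{a_i}$.

*Step 3: choosing slots.* Let $w_x$ be the sum of $v_i$ over the WDs in bundle $x$. For the random bundles of each block take $\pi_x$ from Lemma 2. For the full bundles take $\pi_x$ uniform. Every WD in bundle $x$ draws its slot from $\pi_x$ independently. For independent indicator variables $I_i$ we will use

$$\mathbb E\Big[\Big(\sum_iz_iI_i\Big)^2\Big]\le\Big(\sum_iz_i\,\mathbb EI_i\Big)^2+\sum_iz_i^2\,\mathbb EI_i.\tag{7}$$

*Step 4: the radio cost.* Fix an AP $a$. A head or base slot has width $1$, so $U_\sigma^2/\omega_\sigma\le U_aU_\sigma$. Consider next a middle or full bundle $x$ with total radio weight $U_x$. By (7), (P2) and $\sum_\sigma\pi_x(\sigma)^2\le2/m_x$,

$$\mathbb E\sum_{\sigma\in x}\frac{U_\sigma^2}{\omega_\sigma}\le2U_x^2+m_x\sum_{i\text{ in }x}u_i^2\le3U_aU_x.$$

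Summing these bounds and using (3), the expected radio cost is at most $3Z\sum_aU_a^2$.

*Step 5: the computing cost.* Fix $l\ge1$ and let $\Gamma=\sum_{p\in K_l}(V_p')^2$. Summing over the WDs of level $l$, we have

$$\sum_iv_i^2\le\Gamma,\qquad\sum_iv_i\le\sqrt{|K_l|\,\Gamma}\le\sqrt{tn_l\Gamma}.$$

By (P1), the random bundles of $B_l$ satisfy $\sum_xw_x^2/m_x\le t\sum_iv_i^2\le t\Gamma$.

Measure the loads of the pools of $B_l$ in the weights $v_i$. A full bundle $x$ adds a vector of norm $w_x/\sqrt{n_l}$ to the expected loads. By Lemma 2 and the triangle inequality, the vector of expected loads has norm at most

$$4\sqrt{t/n_l}\,\sum_iv_i+4\sqrt{t\Gamma}\le(4t+4\sqrt t)\sqrt\Gamma\le7t\sqrt\Gamma.$$

By (7), the expected sum of the squared loads is at most $49t^2\Gamma+\Gamma\le50t^2\Gamma$. The true weights are at most $\sqrt H\,v_i$, and the pools of $B_l$ are at least as fast as those of $K_l$. So the expected computing cost in $B_l$ is at most

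$$50Ht^2\sum_{p\in K_l}(V_p')^2/F_p.$$

As in Proposition 2, the computing cost in the pools $1,\dots,Q$ is at most $Ht\sum_{p\in K_0}(V_p')^2/F_p$. These pools and the blocks are pairwise disjoint. By (6), the expected computing cost is thus at most $100Ht^2\sum_pV_p^2/F_p$.

The cost of the local WDs is unchanged. Hence some decision vector costs at most $\max\{3Z,100Ht^2\}\,\mathrm{OPT}$. The second inequality of the theorem follows from (4). ∎

*Proof of the upper bound in Theorem 1.* Given a real $t\ge2$, apply Lemma 1 and Theorem 3 with the integer $t'=\lceil\sqrt t\,\rceil\ge2$. We have $t'^2\le4t$, and $\log_{t'}z\le2\log_tz$ for $z\ge1$. The price is therefore at most $400Ht+132\log_t(tM/H)\log_t(tA)$. Proposition 2 covers the other term of $\Phi$. ∎

*Proof of the upper bound in Theorem 2.* Let $t\ge2$ be an integer. Use no head slots and a single block $B_1$ that contains all $M$ pools. Give each AP a base bundle, a full bundle, and a middle bundle for every $j\ge1$ with $\Delta t^j\le M$. Then $Z\le\Delta+1+\log_tM\le9+4\log_t(AM)$, and Lemmas 1 and 2 hold with the same proofs.

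In the proof of Theorem 3 set $p_i'=p_i$ and $K_1=B_1$, so that all offloaders have level $1$. The bundles required in Step 2 exist by construction, and the factor $2$ from (6) is not needed. The price is at most $\max\{3Z,50Ht^2\}\le50Ht^2+12\log_t(AM)$. Passing from a real $t$ to $\lceil\sqrt t\,\rceil$ as above, and using Proposition 2, gives $200\Psi$. ∎

### D. Discussion and Practical Implications

The operator does not have to carry out the assignment used in the proof. For any fixed $\mathbf b$, the best response algorithm COS of [1] terminates at a decision vector of cost at most $2.62\,\mathrm{OPT}_{\mathbf b}$ [1, Theorems 5 and 8]. Under our static policies, COS therefore ends within a factor $O(\Phi)$ of the JSS-ERM optimum on every $H$-bounded workload.

Little is lost if $H$ is unknown. The choice $Q=\lceil H\rceil$ was used only to bound $Z$. With $Q=1$ and $t=2$, a single policy has price at most $400H+33\log_2M\log_2(2A)$ for all $H\ge1$ simultaneously.

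The constants in Theorems 1–3 are not optimized, and these bounds improve on equal slicing only for large systems. Proposition 1 shows that the effect is present in small systems as well. With one AP, $H=1$ and four identical slices, it lowers the price from $4$ to at most $176/105<1.68$.

## V. Lower Bounds on the Price of Static Slicing

All infrastructures in this section have one EC, so pools and slices coincide. We say that a WD is *tied* to an AP if its local time, and its transmission time at every other AP, exceed the lower bound on $\mathrm{OPT}_{\mathbf b}$ that we are proving. We may then assume that it offloads through that AP.

**Lemma 3.** *If $1\le H\le M$, every static policy on the uniform infrastructure has price at least $H/2$.*

*Proof.* Some slice $s$ has $b_1^s\le1/M$. Take one WD tied to AP $1$, with radio weight $1$ and $L_i=H$. Let $h_{i,s}=H$, and let $h_{i,s'}=1$ for $s'\ne s$. Then $\mathrm{OPT}\le2$ and $\mathrm{OPT}_{\mathbf b}\ge\min\{M,H\}=H$. ∎

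### A. Necessary Conditions for a Low Price

Fix $\lambda\ge\max\{1,H/2\}$, and let $\tau$ be the power of two with

$$24\lambda/H\le\tau<48\lambda/H.\tag{8}$$

Then $\tau\ge16$. Let $G$ be a set of slices of the same speed $f$, and let $k\ge1$ be a power of two. We call $(G,k)$ *isolated* if $|G|\ge2k$ and the slices outside $G$ that are faster than $f/\tau$ have total speed at most $4kf/\tau$.

In Lemmas 4–6 we assume that $\rho(\mathbf b)\le\lambda$ and that $(G,k)$ is isolated.

**Lemma 4.** *Let $m$ divide $k$, let $\mathcal A'$ be a set of $k/m$ APs, and let $P\subseteq G$ with $|P|\le k/\tau$. Let $\beta_a$ be the largest total share of $m$ slices of $G\setminus P$ at AP $a$. Then the average $\beta$ of $\beta_a$ over $\mathcal A'$ is at least $1/(4\lambda)$.*

*Proof.* Tie $m$ WDs to each AP in $\mathcal A'$, with radio weight $1/\sqrt m$ and $L_i=Hf$. Give these $k$ WDs distinct favorite slices in $G\setminus P$. Let $h_{i,s}=H$ if $s$ is the favorite of WD $i$, and let $h_{i,s}=1$ otherwise. Assigning every WD to its favorite shows that $\mathrm{OPT}\le k+k$.

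Consider any decision vector under $\mathbf b$, and split the WDs into three groups.

- Let $k_1$ WDs use slices of speed at most $f/\tau$. Their computing cost is at least $k_1H\tau\ge H\tau k_1^2/k$.
- Let $k_2$ WDs use $P$ or the remaining slices outside $G$. These slices have total speed at most $5kf/\tau$, and none is a favorite. By (1), their computing cost is at least $H\tau k_2^2/(5k)$.
- The other $k_3$ WDs use $G\setminus P$. They use at most $m$ slices at each AP, so the shares they use sum to at most $\beta k/m$. By (1), their radio cost is at least $k_3^2/(\beta k)$.

Since $k_1+k_2+k_3=k$, one more application of (1) gives

$$2k\lambda\ge\mathrm{OPT}_{\mathbf b}\ge\frac k{\beta+6/(H\tau)}.$$

By (8) we have $6/(H\tau)\le1/(4\lambda)$, and the claim follows. ∎

For each AP, fix an order of the slices of $G$ by nonincreasing share. The *$m$-window* of the AP consists of the slices in the positions $j$ with $m/\tau<j\le m$.

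**Lemma 5.** *If $m$ divides $k$ and $k/m\le A$, the total share of the $m$-window, averaged over all APs, is at least $1/(8\lambda)$.*

*Proof.* Let $\mathcal A'$ consist of the $k/m$ APs whose $m$-windows have the smallest shares. Let $P$ be the union of their first $\lfloor m/\tau\rfloor$ slices, so that $|P|\le k/\tau$.

For $a\in\mathcal A'$, the value $\beta_a$ is at most the share of the $m$ positions that follow position $\lfloor m/\tau\rfloor$. The window makes up at least the first half of these positions, so its share is at least $\beta_a/2$. By Lemma 4, the average share of the window over $\mathcal A'$ is at least $1/(8\lambda)$. The average over all APs is no smaller. ∎

Call slice $s$ *heavy* at AP $a$ if $b_a^s\ge1/(4\lambda)$. Each AP has at most $4\lambda$ heavy slices.

**Lemma 6.** *Suppose that $k\ge8\lambda\tau$ and $|G|\le4k$. Let $g$ be the number of heavy slices in $G$, averaged over all APs. Then $\log_\tau(A/k)\le1+4g$.*

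*Proof.* At least $A/2$ APs have at most $2g$ heavy slices in $G$. Choose $P\subseteq G$ of size $k/\tau$ uniformly at random. A given set of $j\le4\lambda\le k/(2\tau)$ slices of $G$ lies in $P$ with probability at least

$$\Big(\frac{k/\tau-j}{|G|}\Big)^j\ge(8\tau)^{-j}\ge\tau^{-2j}.$$

So for some $P$ there are at least $(A/2)\tau^{-4g}$ APs with no heavy slice in $G\setminus P$. By Lemma 4 with $m=1$, there are fewer than $k$ such APs. Hence $A/k<2\tau^{4g}$. ∎

### B. Summing over the Scales

*Proof of the lower bound in Theorem 1.* Let $\lambda$ be any number larger than the supremum of $\inf_{\mathbf b}\rho(\mathbf b)$ over the infrastructures with one EC, $A$ APs and $M$ slices. Every price is at least $1$, so Lemma 3 gives $\lambda\ge\max\{1,H/2\}$. It suffices to show that $\Phi\le288\lambda$.

This is clear if $\lambda>\sqrt{HM}/56$, so assume otherwise. With $\tau$ as in (8), we then have

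$$8\lambda\tau<384\lambda^2/H<M/8.\tag{9}$$

Let $k_0$ be the power of two in $(M/8,M/4]$, and let $k_l=k_0\tau^{-2l}$. Let $N$ be the number of integers $l\ge0$ with $k_l\ge8\lambda\tau$. By (9), $N\ge1$.

For $l=0,\dots,N-1$, create a set $G_l$ of $2k_l$ slices of speed $\tau^l$. This uses at most $4k_0\le M$ slices. Give the remaining slices speed $1/\tau$. Each $(G_l,k_l)$ is isolated, because

$$\sum_{l'>l}2k_{l'}\tau^{l'}\le2k_l\tau^l\sum_{i\ge1}\tau^{-i}\le4k_l\tau^l/\tau.$$

By the choice of $\lambda$, this infrastructure has a policy $\mathbf b$ with $\rho(\mathbf b)\le\lambda$.

Apply Lemma 5 to every $(G_l,k_l)$ with $m=k_l\tau^{-j}$, for all integers $0\le j\le\log_\tau\min\{A,k_l\}$. At each AP these windows are pairwise disjoint, and the shares sum to at most $1$. So there are at most $8\lambda$ pairs $(l,j)$. In particular,

$$N\le8\lambda,\qquad\sum_l\log_\tau\min\{A,k_l\}\le8\lambda.\tag{10}$$

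Next, apply Lemma 6 to every $(G_l,k_l)$. The corresponding averages $g$ sum to at most $4\lambda$, so

$$\sum_l\max\{0,\log_\tau(A/k_l)\}\le N+16\lambda\le24\lambda.\tag{11}$$

Adding the three inequalities in (10) and (11) gives $N\log_\tau(\tau A)\le40\lambda$.

Finally, $k_N<8\lambda\tau$ and (8) imply $M<64\lambda\tau^{2N+1}\le H\tau^{2N+3}$. Hence $\log_\tau(\tau M/H)\le2N+4\le6N$. Taking $t=\tau$ in the definition of $\Phi$, we obtain

$$\Phi\le H\tau+6N\log_\tau(\tau A)\le48\lambda+240\lambda=288\lambda.\qquad\blacksquare$$

*Proof of the lower bound in Theorem 2.* Let $\mathbf b$ have finite price $\lambda$. By Lemma 3, $\lambda\ge\max\{1,H/2\}$. We may again assume $\lambda\le\sqrt{HM}/56$, so that (9) holds.

Let $G$ be the set of all slices. Then $(G,k)$ is isolated for every power of two $k$ with $1\le k\le M/2$. Let $k_0>M/4$ be the largest such $k$.

Applying Lemma 5 with $k=m=k_0\tau^{-j}\ge1$ for $j=0,1,\dots$ gives disjoint windows, so $\log_\tau k_0\le8\lambda$. Lemma 6 gives $\log_\tau(A/k_0)\le1+16\lambda$. Therefore

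$$\log_\tau(AM)\le\log_\tau(A/k_0)+2\log_\tau k_0+1\le34\lambda,$$

and $\Psi\le H\tau+34\lambda\le82\lambda$. ∎

## VI. Related Work

The nearest work is that of Jošilo and Dán [1], which builds on their offloading model without slices [2]. The system model, the square-root allocation rules, the cost (2), the COS algorithm and the two baseline policies are theirs. For fixed shares their guarantee compares COS with $\mathrm{OPT}_{\mathbf b}$, and they study the gap to dynamic shares by simulation. These simulations have at most four slices and draw $1/h_{i,s}$ uniformly from $[0,1]$. They obey no fixed bound $H$, and so they do not conflict with our results.

A second line of work compares static slicing with dynamic sharing. Caballero et al. [3] showed that, at an equilibrium of their sharing game, no slice does worse than under static slicing. Zheng et al. [4] quantified the gain in mean bit transmission delay over static slicing, and Zangooei et al. [5] combined dedicated and shared radio resources. In these works each user belongs to a given slice. Our guarantees come from the freedom to choose the slice.

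A third line of work fixes a structure in advance and adapts its use to the demand. Semi-oblivious routing was introduced by Hajiaghayi, Kleinberg and Leighton [6]. Zuzic, Haeupler and Roeyskoe [7] showed that a few randomly sampled paths give polylogarithmic congestion ratios, and they obtained a similar trade-off between the number of choices and the loss. Tsitsiklis and Xu [8] used expanders to connect queues to servers. These works choose paths or links, whereas we must divide the capacity of each AP among its links.

Several of our tools are known. Lemma 1 is a variant of the probabilistic construction of dispersers. Lemma 6 adapts the random subset argument for disperser degree lower bounds, and the summation over scales resembles the lower bound for depth-two superconcentrators; see Radhakrishnan and Ta-Shma [9] for all three. Harmonic divisions of a resource appear in buffer management [10], and independent rounding is standard for quadratic costs [11]. We are not aware of an earlier optimization of static shares in the model of [1], or of a result that implies Theorem 1 or Theorem 2.

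## VII. Conclusion

We have determined, up to constant factors, the worst-case loss from fixing the radio shares of the slices when tasks can be assigned to slices dynamically. For $H$-bounded workloads with $H\le M$, the loss is at least $H/2$ and at most $O(H+\log(2M)\log(2A))$. Uncertainty about which slice suits a task thus costs a linear factor, while uncertainty about the number, sizes and locations of the tasks adds only a polylogarithmic term. Equal and cloud proportional slicing do not achieve this guarantee. It remains open to construct the layered policy deterministically in polynomial time, and to approximate the best static policy of an arbitrary given infrastructure within a constant factor.
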